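# Run One, Replay All: Nearly Instance-Optimal Exact Policy Comparison via Padded Count Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact feedback sharing lets a platform obtain a horizon-$T$ run of each of $J$ adaptive policies from fewer than $JT$ observed rewards, without changing the law of any run. The known designs, Artificial Replay and Tree-Coupled A/B Testing, carry no guarantee relative to the best exact design, and we show that both can lose a factor approaching $J$. We introduce a design, PAD, that runs one policy unmodified, pads its table of reward counts with batches of doubling size, and samples the other trajectories backward from the padded table. Suppose there are $d$ context–action pairs and $m$ reward values. Let $\mathrm{OPT}$ be the least expected number of queries beyond $T$ among all exact designs, including those tuned to the true environment. For arbitrary history-dependent policies, every horizon and every environment, the query count $N$ of PAD satisfies
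$$\mathbb P(N-T>s)\le \frac{76\,dm\,\mathrm{OPT}}{s},\qquad \mathbb E[N]-T\le 6dm\,\mathrm{OPT}\Big(4+\log_2^+\frac{T}{\mathrm{OPT}\vee1}\Big).$$
Neither factor depends on $J$, and linear dependence on $d$ is unavoidable in both bounds. We also characterize when a fixed number of policies can be compared with $T+o(T)$ queries in a fully supported environment: their action proportions must have asymptotically equal laws under every $T^{-1/2}$ perturbation of that environment.

## 1 Introduction

A platform choosing among several learning algorithms would like to see a full run of each, but every reward it observes costs a user interaction. An *exact* design lets one reward serve several policies while each trajectory keeps the law it would have alone. One run already requires $T$ rewards, so the quantity to minimize is the *overhead* $N-T$.

Artificial Replay (Meng et al., 2026) and Tree-Coupled A/B Testing, or TCAB (Wen, 2026), both have overhead $o(T)$ when all policies learn the same optimal action. Wen also proves that TCAB is optimal within a single round, among designs that pass rewards along the edges of a tree. He expressly does not claim optimality over the horizon or over all designs.

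The gap can be large even for very simple policies. Let two policies observe one binary reward and then commit to action 0 or 1. The first follows the reward, and the second tosses a fair coin. Both known designs have overhead at least $(T-1)/2$. If the reward happens to be fair, the two trajectory laws have a coupling that differs in at most one reward. The optimal overhead there is nevertheless $\Theta(\sqrt T)$, because the design must stay exact when the reward is not fair. Thus the cost of a comparison is not a coupling distance between the trajectory laws in the true environment.

This paper asks the following question. *Suppose the incumbent policy has already been run, with no regard to its challengers, in an unknown environment. Can its log be completed to exact runs of all challengers almost as cheaply as by the best design that was planned jointly and tuned to that environment?*

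For finitely many contexts and reward values, the answer is yes. The environment enters the law of a run only through its table of reward counts. A design can therefore stop as soon as its table could equally well have come from every policy, and adding fresh rewards to the table brings this about. The main step is a converse. If *any* exact design has expected overhead $e$, then padding each row with about $t$ rewards hides the identity of the policy except with probability $me/t$, simultaneously for all policies.

**Contributions.**

1. We construct PAD, prove that it is exact, and compute the law of its stopping level (Theorems 5.1 and 5.2).
2. We prove a finite-horizon lower bound for every exact design (Theorem 5.3). It shows that PAD is instance-optimal up to a factor $O(dm)$ in the tail bound above, and up to a further logarithm in expectation (Theorem 5.4). The policies need not have low regret, converge, or resemble one another.
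3. We show that every design loses a factor $\Omega(d)$ in some environment (Theorem 5.5). For binary rewards, the best factor in the tail bound is therefore $\Theta(d)$.
4. We give a necessary and sufficient condition for cost $T+o(T)$ (Theorem 5.6).
5. We exhibit policies for which PAD uses exactly $T$ queries, while TCAB with any sequence of trees needs nearly $JT$ (Proposition 6.1).

These results concern query complexity. The model is narrower than Wen's, which allows general contexts and rewards, and PAD needs much more computation than TCAB. We do not know whether another design can avoid the logarithm in expectation.

## 2 Related literature

**Exact comparison of learning algorithms.** The closest works are Meng et al. (2026), where two context-free policies read common stacks of rewards, and Wen (2026), where contextual policies are maximally coupled round by round. We use Wen's cost model, in which contexts can be screened for free. He also observes that a historical log can serve as the center of a star. Both designs build each trajectory forward in time. PAD builds all but one backward, after the data have been collected.

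**Evaluation of several fixed policies.** Dann et al. (2023) and Dragazis et al. (2026) share samples to estimate the values of several fixed policies to a given accuracy. Here the policies learn, and the output must be an exact sample of each trajectory.

**Comparison of experiments and exact simulation.** An exact design is a sequential experiment that dominates each policy's experiment in the sense of Blackwell (1953). Greenshtein (1996) studies the comparison of given sequential experiments, whereas we seek a cheap common upper bound. Converting samples exactly by counting paths with the same sufficient statistic goes back to von Neumann (1951) and Hoeffding and Simons (1970). Nacu and Peres (2005) use polynomials of doubling degree for a related purpose. Theorem 5.6 uses Le Cam's change-of-measure method, which Hirano and Porter (2023) apply to adaptive experiments.

**Maximal coupling and finite sampling.** The stopping rule and backward sampler of PAD are a $J$-chain version of the maximal coupling of Markov chains of Griffeath (1975) and Pitman (1976). We apply it to a padding chain for which the coupling does not depend on the environment and competes with all exact designs. One step compares sampling with and without replacement. Dümbgen et al. (2021) prove a sharper two-color inequality, and we include a short proof of the multicolor bound that we need.

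## 3 Problem formulation

### 3.1 Environment and candidate policies

Contexts are i.i.d. from a known law $P_X$ with full support on a finite set $\mathcal X$. Section 4.3 treats unknown $P_X$. The action set $\mathcal A$ is finite, $\mathcal Z=\mathcal X\times\mathcal A$, and $d=|\mathcal Z|$. Rewards lie in a set $\mathcal R$ of size $m\ge2$. An *environment* is any family $Q=(Q_z)_{z\in\mathcal Z}$ of laws on $\mathcal R$. A query at $z$ returns an independent draw from $Q_z$.

A *table* is an array $c\in\{0,1,\dots\}^{\mathcal Z\times\mathcal R}$, with rows $c_z$, row sums $n_z(c)$ and total $|c|$. Tables are ordered entrywise. We write $Q^c=\prod_{z,r}Q_z(r)^{c_{zr}}$, with $0^0=1$.

Policy $j\in\{0,\dots,J-1\}$ is an arbitrary sequence of kernels $\pi_{j,t}$. For a trajectory $h=(x_t,a_t,r_t)_{t\le T}$, let $C(h)$ be the table counting its triples. The standalone law of policy $j$ is
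$$\mathbb P_Q(H^j=h)=w_j(h)\,Q^{C(h)},\qquad w_j(h)=\prod_{t=1}^TP_X(x_t)\,\pi_{j,t}(a_t\mid h_{t-1},x_t).\tag{1}$$
Put $w_j(c)=\sum_{h:C(h)=c}w_j(h)$. These weights do not depend on $Q$.

### 3.2 Exact designs and the benchmark

A *design* is a randomized sequential procedure that knows $T$, $P_X$ and the policies. At each step it either queries a pair of its choice or stops and outputs $J$ trajectories. Any desired context can be obtained by free screening. Let $N$ be the number of queries.

**Definition 3.1 (Exactness and optimal overhead).** A design is *exact* if, in every environment, it stops almost surely and its $j$th output has law (1) for each $j$. Define
$$\mathrm{OPT}(Q)=\inf_{\text{exact designs}}\mathbb E_Q[N]-T.$$

The infimum is taken after $Q$ is fixed. A competitor may be built for $Q$ alone, reorder its data freely, and be arbitrarily expensive elsewhere. It need only remain exact.

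Following Wen (2026), an exact design is *conditionally exact* if each policy's round-$t$ triple has its standalone transition law given the first $t-1$ rounds of all policies. This class includes TCAB with every predictable sequence of trees.

## 4 Coupling padded count tables

### 4.1 The padding chain

Set $M=3T$ and $L=\lfloor\log_2T\rfloor+1$, so that $T<2^L\le2T$. For $1\le k\le L$, let $t_k=2^{k-1}\le T$, and take independent batch sizes with
$$\mathbb P(G_{k,z}=t_k+i)=\frac1{t_k+1}\Big(\frac{t_k}{t_k+1}\Big)^i,\qquad i\ge0.$$
Then $\mathbb E G_{k,z}=2t_k$ and $\mathbb E G_{k,z}^2\le6t_k^2$. Put $G_{L+1,z}=\infty$.

Applied to a table $c$, *pad $k$* makes $\min\{G_{k,z},M-n_z(c)\}$ new queries at each pair $z$ and adds the results to the table. It moves $c$ to $y\ge c$ with probability $\psi_k(c,y)Q^{y-c}$, where $\psi_k$ does not depend on $Q$.

Let $\mu_{j,k}$ be the law of the table produced by a standalone run of policy $j$ followed by pads $1,\dots,k$. The *disagreement profile* is
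$$\delta_k=\delta_k(Q)=1-\sum_y\min_j\mu_{j,k}(y),\qquad 0\le k\le L+1.$$
For two policies, $\delta_k$ is a total-variation distance.

### 4.2 Stopping and backward sampling

Define nonnegative weights by
$$\rho_{j,0}(c)=w_j(c),\qquad \sigma_k(c)=\min_j\rho_{j,k}(c),\qquad \rho_{j,k+1}(y)=\sum_c\big(\rho_{j,k}(c)-\sigma_k(c)\big)\psi_{k+1}(c,y).\tag{2}$$
Here $\sigma_k$ is the part common to all policies at level $k$. Only the remainder is padded further.

**Algorithm 1 (PAD).**

1. Run policy 0 for $T$ rounds. Call its trajectory $H^0$, and set $Y_0=C(H^0)$.
2. For $k=0,1,\dots$, stop with probability $\sigma_k(Y_k)/\rho_{0,k}(Y_k)$. Otherwise apply pad $k+1$ to obtain $Y_{k+1}$. Let $\tau$ be the stopping level.
3. For each $j\ne0$, set $Y^j_\tau=Y_\tau$. For $k=\tau-1,\dots,0$, draw $Y^j_k=c$ with probability
$$\frac{(\rho_{j,k}(c)-\sigma_k(c))\,\psi_{k+1}(c,Y^j_{k+1})}{\rho_{j,k+1}(Y^j_{k+1})}.$$
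4. For each $j\neq0$, draw $H^j$ among the trajectories with table $Y_0^j$, with probabilities $w_j(h)/w_j(Y_0^j)$. Return $H^0,\dots,H^{J-1}$.

Steps 3 and 4 make no queries. Step 1 can be replaced by an existing log with the standalone law of policy 0, provided the challengers are chosen independently of that log.

### 4.3 Implementation

There are at most $(3T+1)^{dm}$ tables. If each policy depends on its history only through the current table, as standard UCB and Thompson sampling do, then $w_j(c)$ and step 4 are given by dynamic programming. The design then takes $JT^{O(dm)}$ arithmetic operations. For general policies, $w_j(c)$ is a finite but exponentially long sum.

If $P_X$ is unknown, draw a free pool of $B\ge T$ contexts. Run PAD for the model in which contexts are sampled from this pool without replacement. The proofs of Theorems 5.1 and 5.2 apply given the pool, and averaging over it recovers (1) exactly. As $B\to\infty$, the weights and hence the $\delta_k$ converge almost surely to their true values. The bounds on expected cost therefore hold up to an arbitrarily small additive error.

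## 5 Exactness and instance-optimal overhead

### 5.1 Exact trajectories and query cost

**Theorem 5.1 (Exactness).** PAD is exact for every $T$, every $J$ and every collection of policies.

In particular, cumulative rewards and their differences are unbiased for the policy values and contrasts.

**Theorem 5.2 (Stopping identity).** In every environment, PAD satisfies $\tau\le L+1$, $N\le3dT$, and
$$\mathbb P_Q(\tau>k)=\delta_k,\qquad \mathbb E_Q[N]-T\le3d\sum_{k=0}^L2^k\delta_k.$$

### 5.2 Comparison with all exact designs

The profile was defined through one particular padding chain. The next theorem shows that it constrains every design.

**Theorem 5.3 (Universal lower bound).** For every exact design, every $Q$ and every $0\le k\le L$,
$$\delta_k\le\mathbb E_Q\min\Big\{1,\frac{2m(N-T)}{2^k}\Big\}.$$

The proof finds a single measure lying below all $J$ padded laws. No union bound over policies is needed.

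**Theorem 5.4 (Near instance optimality).** For every collection of policies and every environment,
$$\frac1{2m}\max_{0\le k\le L}2^k\delta_k\ \le\ \mathrm{OPT}(Q)\ \le\ 3d\sum_{k=0}^L2^k\delta_k.\tag{3}$$
Moreover, PAD satisfies
$$\mathbb P_Q(N-T>s)\le\frac{76\,dm\,\mathrm{OPT}(Q)}{s}\qquad\text{for all }s>0,\tag{4}$$
$$\mathbb E_Q[N]-T\le6dm\,\mathrm{OPT}(Q)\Big(4+\log_2^+\frac{T}{\mathrm{OPT}(Q)\vee1}\Big),\tag{5}$$
where $\log_2^+=\max\{\log_2,0\}$.

Up to the factor $76dm$, (4) is what Markov's inequality gives for an optimal tuned design. By (5), PAD inherits every overhead bound for every exact design in this model, up to the stated factor. The guarantee is useful when $\mathrm{OPT}(Q)$ is small relative to $T$. When it is of order $T$ and $J$ is small, PAD can cost more than independent runs.

**Theorem 5.5 (The factor $d$ is necessary).** Let $T\ge n\ge6$. With $n$ equally likely contexts, three actions and binary rewards, there are two policies and environments $Q^1,\dots,Q^n$ with the following properties. Each $Q^x$ has $\mathrm{OPT}(Q^x)\le2/n$. Yet for every exact design, some $x$ satisfies
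$$\mathbb P_{Q^x}(N-T\ge n/4)\ge\frac1{2n}.$$

Here $d=3n$, so no design achieves a factor below $d/48$ in either (4) or (5). Taking $n=T$ shows that some restriction on contexts is needed. Without one, every design can be off by a factor of order $T$.

### 5.3 When one trajectory's cost suffices

Fix $\mathcal Z$, $\mathcal R$, $P_X$, $J$ and an environment $Q$ with all entries positive. The policies may change arbitrarily with $T$. Let $U_T^j=(n_z(C(H^j))/T)_{z\in\mathcal Z}$ be the context–action proportions of policy $j$. A *local alternative* is a sequence $Q_T=Q+g/\sqrt T$, where $g$ is a fixed array with zero row sums.

**Theorem 5.6 (Characterization of cost $T+o(T)$).** The following are equivalent.

- (a) $\mathrm{OPT}(Q)=o(T)$.
- (b) PAD has $\mathbb E_Q[N]=T+o(T)$.
- (c) For every local alternative, every continuous function $\phi$ on the simplex and every $j$,
$$\mathbb E_{Q_T}\phi(U_T^j)-\mathbb E_{Q_T}\phi(U_T^0)\longrightarrow0.$$

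Under Wen's sufficient condition, sublinear regret with a unique optimal action, all $U_T^j$ converge to the same constant. Condition (c) also allows linear regret, tied actions, and proportions that stay random or have no limit. It does not involve the order in which actions are played.

## 6 Worked examples

All examples have one context and binary rewards. The action $\mathsf p$ is a probe, and *committing* to an action means playing it in all remaining rounds.

### 6.1 Policies trained on different folds

The actions are $\mathsf p$ and the strings in $\{0,1\}^\ell$, and $T>J\ell$. Every policy first probes for $J$ blocks of $\ell$ rounds. Policy $j$ then commits to the string of rewards it saw in block $j$.

**Proposition 6.1.** PAD uses exactly $T$ queries in every environment. If the probe is fair, then Artificial Replay from common stacks and every conditionally exact design have
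$$\mathbb E[N]\ge(1-J^22^{-\ell})\,J(T-J\ell).$$

Thus no choice of trees, however farsighted, removes the factor $J$.

### 6.2 A reward against a coin

The actions are $\mathsf p,0,1$, and the probe has mean $p$. Both policies probe once. Policy 0 commits to the observed reward. Policy 1 commits to a fair coin tossed in round 2.

**Proposition 6.2.** For $T\ge16$, both $\mathrm{OPT}$ and the expected overhead of PAD are
$$\Theta\big(\sqrt T+T|p-\tfrac12|\big),$$
with absolute constants. Artificial Replay and every conditionally exact design have expected overhead at least $(T-1)/2$.

### 6.3 A single deviation

Policy 0 always plays action 0. Policy 1 plays action 1 once and action 0 afterward.

**Proposition 6.3.** Here $\mathrm{OPT}=1$, while the expected overhead of PAD is $\Theta(\log T)$.

So the logarithm in (5) cannot be removed for this design.

## References

- D. Blackwell (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.
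- C. Dann, M. Ghavamzadeh and T. V. Marinov (2023). Multiple-policy high-confidence policy evaluation. *AISTATS*.
- S. Dragazis, Y. Chen and A. Pacchiano (2026). Explore once, evaluate many: multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252.
- L. Dümbgen, R. J. Samworth and J. A. Wellner (2021). Bounding distributional errors via density ratios. *Bernoulli* 27.
- E. Greenshtein (1996). Comparison of sequential experiments. *Annals of Statistics* 24.
- D. Griffeath (1975). A maximal coupling for Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 31.
- K. Hirano and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
- W. Hoeffding and G. Simons (1970). Unbiased coin tossing with a biased coin. *Annals of Mathematical Statistics* 41.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
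- H. Meng, N. Chen and X. Gao (2026). Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.
- Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.
- J. W. Pitman (1976). On coupling of Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 35.
- J. von Neumann (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12.
- Y. Wen (2026). Fast A/B/n testing: exact multi-policy comparison via tree-coupled feedback sharing. arXiv:2608.12831.

## Appendix A: Preliminaries

We use the standard stack representation (Lattimore and Szepesvári, 2020, Section 4.6). The law of a sequential procedure is unchanged if its $i$th query at $z$ returns the $i$th entry of an i.i.d. $Q_z$ sequence drawn in advance.

### A.1 The structure of an exact design

Fix an exact design. Let $C$ be the table of all its queries, and let $C^j=C(H^j)$. The probability of a given finite transcript and output is a product of decision probabilities, which do not depend on $Q$, and reward probabilities. Only finitely many transcripts have a given table. Hence
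$$\mathbb P_Q(C^j=c,\ C=b)=\kappa_j(c,b)Q^b,\qquad \mathbb P_Q(C=b)=\kappa(b)Q^b,$$
for finite nonnegative weights independent of $Q$. They satisfy $\sum_c\kappa_j(c,b)=\kappa(b)$ for every $j$.

**Lemma A.1 (Containment).** If $\kappa_j(c,b)>0$, then $c\le b$. Thus $C^j\le C$ almost surely in every environment. Moreover, for every $c$ and every environment $Q'$,
$$\sum_{b\ge c}\kappa_j(c,b)\,(Q')^{b-c}\le w_j(c).\tag{6}$$

*Proof.* Exactness says that $\sum_b\kappa_j(c,b)Q^b=w_j(c)Q^c$ for all $Q$. Let one entry $Q_z(r)=\eta$ tend to zero while all others stay bounded away from zero. The right side is $O(\eta^{c_{zr}})$. A term on the left with positive weight has order $\eta^{b_{zr}}$, so $b_{zr}\ge c_{zr}$.

Dividing by $Q^c$ gives equality in (6) when all entries are positive. Finite partial sums are continuous, so the inequality extends to all environments. ∎

### A.2 Sampling with and without replacement

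Write $[a]_i=a(a-1)\cdots(a-i+1)$.

**Lemma A.2.** Let $v\le u$ be nonnegative integer vectors of length $m$, with sums $\ell<n$ respectively. Then
$$\Big(1-\frac\ell n\Big)^{m-1}\frac{\prod_r[u_r]_{v_r}}{[n]_\ell}\le\prod_r\Big(\frac{u_r}n\Big)^{v_r}.$$

*Proof.* List the $\ell$ numbers $i/u_r$, for all $r$ and $0\le i<v_r$, as $\xi_1\le\dots\le\xi_\ell$. For any $\xi\ge0$, at most $\sum_r(\xi u_r+1)=\xi n+m$ of them are $\le\xi$. So $\xi_s\ge(s-m)_+/n$, and
$$\prod_r\frac{[u_r]_{v_r}}{u_r^{v_r}}=\prod_{s=1}^\ell(1-\xi_s)\le\prod_{i=1}^{\ell-m}\Big(1-\frac in\Big).$$
The product $[n]_\ell/n^\ell=\prod_{i=1}^{\ell-1}(1-i/n)$ has at most $m-1$ further factors, each at least $1-\ell/n$. ∎

### A.3 Padding from two nested tables

Fix $1\le k\le L$ and write $t=t_k$. Let $\gamma$ be the law of $\Gamma_k=G_{1,z}+\dots+G_{k,z}$, and put $p_k(n,s)=\mathbb P(\min\{n+\Gamma_k,M\}=s)$.

For all integers $i$ we have $\gamma(i+1)\ge\frac t{t+1}\gamma(i)$, because this holds for $G_{k,z}$ and is preserved by convolution. Iterating, and summing over the tail when $s=M$, gives
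$$p_k(n,s)\ge(1-\ell/t)\,p_k(n+\ell,s),\qquad 0\le n\le n+\ell\le M.\tag{7}$$
Together, pads $1,\dots,k$ move $c$ to $y\ge c$ with probability $\omega_k(c,y)Q^{y-c}$, where
$$\omega_k(c,y)=\prod_zp_k\big(n_z(c),n_z(y)\big)\binom{n_z(y-c)}{y_z-c_z}.$$
The last factor is a multinomial coefficient. Set $\omega_k(c,y)=0$ unless $c\le y$.

**Lemma A.3.** Let $|c|=T$ and $c\le y$. Let $\widehat Q_{c,y}$ be the environment obtained by normalizing the rows of $y-c$, defined arbitrarily on empty rows. For every $b\ge c$ with $|b|\le T+t/m$,
$$\omega_k(c,y)\,\widehat Q_{c,y}^{\,b-c}\ge\Big(1-\frac{m(|b|-T)}t\Big)\omega_k(b,y).$$

*Proof.* We may assume $\omega_k(b,y)>0$. Then $b\le y$, and each row of $y-b$ has sum at least $\min\{t,M-2T\}=t$.

Fix $z$. Put $u=y_z-c_z$ and $v=b_z-c_z$, with sums $n$ and $\ell_z$, so that $n\ge t+\ell_z$. We have
$$\binom{n-\ell_z}{u-v}\Big/\binom nu=\frac{\prod_r[u_r]_{v_r}}{[n]_{\ell_z}}.$$
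By Lemma A.2 and (7), the row-$z$ factor of $\omega_k(c,y)\widehat Q_{c,y}^{\,b-c}$ is at least $(1-\ell_z/t)^m$ times the row-$z$ factor of $\omega_k(b,y)$. Finally, $\prod_z(1-\ell_z/t)^m\ge1-m\sum_z\ell_z/t$ and $\sum_z\ell_z=|b|-T$. ∎

## Appendix B: Proofs of exactness and query cost

*Proof of Theorems 5.1 and 5.2.* Let $\mathsf P_j$ be steps 1 and 2 of Algorithm 1 with policy $j$ and weights $\rho_{j,k}$ in place of policy 0 and $\rho_{0,k}$. By (1), (2) and induction, $\mathsf P_j$ reaches level $k$ with table $y$ with probability $\rho_{j,k}(y)Q^y$. Hence
$$\mathbb P_Q(\tau=k,\ Y_\tau=y)=\sigma_k(y)Q^y\quad\text{under every }\mathsf P_j.\tag{8}$$

Imagine continuing to pad after stopping, so that the level-$k$ table has law $\mu_{j,k}$. By (8), the part of this law coming from $\{\tau<k\}$ is a measure $\lambda_k$ that does not depend on $j$. Thus $\mu_{j,k}(y)=\lambda_k(y)+\rho_{j,k}(y)Q^y$. Minimizing over $j$ and summing over $y$ gives
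$$1-\delta_k=\mathbb P_Q(\tau<k)+\mathbb P_Q(\tau=k).$$
After pad $L+1$, the table counts the first $M$ entries of every stack, whichever policy was run. So $\delta_{L+1}=0$ and $\tau\le L+1$. No row ever exceeds $M$, so $N\le3dT$.

Under $\mathsf P_j$, consider a possible trajectory $h$ followed by tables $y_0=C(h),y_1,\dots,y_k$ and a stop at level $k$. Multiplying the forward probabilities and regrouping the denominators, this path has probability
$$\sigma_k(y_k)Q^{y_k}\cdot\prod_{i=0}^{k-1}\frac{(\rho_{j,i}(y_i)-\sigma_i(y_i))\,\psi_{i+1}(y_i,y_{i+1})}{\rho_{j,i+1}(y_{i+1})}\cdot\frac{w_j(h)}{w_j(y_0)}.$$
The first factor is the law of $(\tau,Y_\tau)$ in PAD, by (8). The other factors are the probabilities in steps 3 and 4. So the output $H^j$ has the law of the initial run in $\mathsf P_j$, which is (1).

For the cost, pad $k+1$ is applied with probability $\delta_k$, independently of its batch sizes. Its expected cost is at most $2d\,2^k$ when $k<L$. The last pad costs at most $3dT\le3d\,2^L$. Summing proves the bound. ∎

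## Appendix C: Proofs of instance optimality

*Proof of Theorem 5.3.* By Lemma A.1, $N\ge T$, and on $\{N=T\}$ all $C^j$ equal $C$. Hence $\delta_0\le\mathbb P_Q(N>T)$, which is the claim for $k=0$.

Let $k\ge1$ and $t=t_k$. Put $f(b)=1-m(|b|-T)/t$ and $\mathcal B=\{b:T\le|b|\le T+t/m\}$. Fix $j$ and $y$. Apply (6) separately to each $c\le y$ of total $T$, with $Q'=\widehat Q_{c,y}$, and then apply Lemma A.3:
$$\begin{aligned}
\mu_{j,k}(y)&=Q^y\sum_{c\le y}w_j(c)\,\omega_k(c,y)\\
&\ge Q^y\sum_{c\le y}\ \sum_{b\in\mathcal B,\ b\ge c}\kappa_j(c,b)\,\widehat Q_{c,y}^{\,b-c}\,\omega_k(c,y)\\
&\ge Q^y\sum_{b\in\mathcal B}f(b)\,\omega_k(b,y)\sum_{c\le b,\ c\le y}\kappa_j(c,b)\\
&=Q^y\sum_{b\in\mathcal B}f(b)\,\omega_k(b,y)\,\kappa(b).
\end{aligned}$$
The last equality holds because $\omega_k(b,y)>0$ forces $b\le y$, and $\kappa_j(c,b)>0$ forces $c\le b$.

The final expression does not depend on $j$, so it is a lower bound for $\min_j\mu_{j,k}(y)$. Sum over $y$ and use $\sum_y\omega_k(b,y)Q^y=Q^b$:
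$$1-\delta_k\ge\sum_{b\in\mathcal B}f(b)\kappa(b)Q^b=\mathbb E_Q\Big(1-\frac{m(N-T)}t\Big)_+.$$
Since $t=2^{k-1}$, this is the claim. ∎

*Proof of Theorem 5.4.* Put $D=2m\,\mathrm{OPT}(Q)$. Theorem 5.3 gives $\delta_k\le D/2^k$. With Theorems 5.1 and 5.2, this proves (3).

For (5), we bound $\sum_{k=0}^L\min\{2^k,D\}$. If $D<1$, then $\mathrm{OPT}(Q)<1$ and the sum is at most $D(2+\log_2T)$. If $D\ge1$, the terms with $2^k\le D$ total at most $2D$. There are at most $2+\log_2^+(T/D)$ other terms, each equal to $D$, and $D\ge\mathrm{OPT}(Q)\vee1$. Multiplying by $3d$ gives (5) in both cases.

For (4), if $s<d$ then $\mathbb P_Q(N-T>s)\le\delta_0\le dD/s$. If $s\ge3dT$, the probability is zero. Otherwise let $k\le L$ be the largest index with $2^k\le s/d$. Since $2^L>T$, we have $2^k\ge s/(3d)$. On $\{\tau\le k\}$, the overhead is at most
$$V=\sum_{i=1}^k\mathbf 1\{\tau\ge i\}\sum_zG_{i,z}.$$
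The event $\{\tau\ge i\}$ has probability $\delta_{i-1}$ and is independent of the $G_{i,z}$. By Minkowski's inequality,
$$\|V\|_2\le\sum_{i=1}^k\sqrt{\delta_{i-1}}\,\sqrt6\,d\,2^{i-1}\le d\sqrt{6D}\,\frac{2^{k/2}}{\sqrt2-1}.$$
Hence $\mathbb E V^2\le35Dd^22^k$, and
$$\mathbb P_Q(N-T>s)\le\delta_k+\frac{\mathbb EV^2}{s^2}\le\frac{3dD}s+\frac{35dD}s=\frac{76\,dm\,\mathrm{OPT}(Q)}s.\qquad∎$$

*Proof of Theorem 5.5.* The contexts are $1,\dots,n$ and the actions are $\mathsf p,0,1$. Both policies play $\mathsf p$ in round 1. Policy 0 commits to the observed reward. Policy 1 independently commits to action 1 with probability $1/n$, and to action 0 otherwise. In $Q^x$, the pair $(x,\mathsf p)$ always returns 1 and all other pairs return 0. In the auxiliary environment $Q^0$, every pair returns 0.

*A design tuned to $Q^x$.* Draw $X$ uniformly and put $B=\mathbf 1\{X=x\}$. If $B=1$, draw $X'$ uniformly. If $B=0$, set $X'=x$ with probability $1/n$, and $X'=X$ otherwise. Then $X'$ is uniform and independent of $B$, and $\mathbb P(X'\ne X)\le2/n$.

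Give policy 0 the first context $X$. Give policy 1 the first context $X'$ and the commitment $B$. Use common contexts afterward, and make one query per distinct pair in each round. This design is exact in every environment. Under $Q^x$, both policies commit to $B$, so the expected overhead is at most $2/n$.

*An arbitrary exact design.* Run it in all $n+1$ deterministic environments with the same random seed. Let $E$ be the event that, under $Q^0$, the output for policy 1 commits to action 1. It has probability $1/n$. Under $Q^0$, the output for policy 0 commits to action 0 almost surely. By Lemma A.1, this run has $N\ge2T-1$ on $E$.

Let $S$ consist of the first $\lfloor n/2\rfloor$ distinct contexts probed in the $Q^0$ run, or all probed contexts if there are fewer. Fix a seed in $E$, outside a null set, and a context $x\notin S$.

- If $|S|<\lfloor n/2\rfloor$, the runs under $Q^x$ and $Q^0$ coincide. The overhead is at least $T-1$.
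- Otherwise they coincide until all contexts in $S$ have been probed. By Lemma A.1, the $Q^x$ run also makes at least $T-1$ queries that are not probes. Its overhead is at least $\lfloor n/2\rfloor-1$.

Both quantities are at least $n/4$. At least half of the contexts lie outside $S$, so
$$\frac1n\sum_x\mathbb P_{Q^x}(N-T\ge n/4)\ge\frac{\mathbb P(E)}2=\frac1{2n}.\qquad∎$$

## Appendix D: Proof of the characterization

*Proof of Theorem 5.6.* Statement (b) implies (a) by exactness, and (a) implies (b) by (5).

For a local alternative, put $I_z=\sum_rg_{zr}^2/Q_z(r)$. Let $\Lambda_T$ be the likelihood ratio of $Q_T$ to $Q$ for the first $3T$ entries of all stacks. Then
$$\mathbb E_Q\Lambda_T^2=\prod_z(1+I_z/T)^{3T}\le\exp\Big(3\sum_zI_z\Big).\tag{9}$$

*(b) implies (c).* By Lemma A.1, the outputs of PAD satisfy $\|U_T^j-U_T^0\|_1\le2(N-T)/T$. This tends to zero in probability under $Q$. PAD reads at most $3T$ entries of each stack, so (9) and the Cauchy–Schwarz inequality give the same convergence under $Q_T$. Exactness under $Q_T$ and uniform continuity of $\phi$ give (c).

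*(c) implies (b).* Define the centered tables
$$\Xi^j_T=T^{-1/2}\big(C^j_{zr}-n_z(C^j)Q_z(r)\big)_{z,r}.$$
Under $Q$, each entry is a normalized sum of martingale differences with second moment at most 1. So the pairs $(U_T^j,\Xi_T^j)$ are tight. It suffices to prove (b) along any subsequence on which each pair converges in law, say to $(U^j,\Xi^j)$.

*Step 1: the limit laws agree.* Take an array $\zeta$ with $\sum_rQ_z(r)\zeta_{zr}=0$ for all $z$, and set $g_{zr}=Q_z(r)\zeta_{zr}$. The likelihood ratio of the trajectory $H^j$ is
$$\prod_{z,r}\big(1+\zeta_{zr}/\sqrt T\big)^{C^j_{zr}}=\exp\Big(\langle\zeta,\Xi_T^j\rangle-\tfrac12\langle I,U_T^j\rangle+o_{\mathbb P}(1)\Big).$$
It is a conditional expectation of $\Lambda_T$, so it is uniformly integrable by (9). Apply (c) with $\phi(u)=\exp\langle\alpha+I/2,u\rangle$, for any $\alpha\in\mathbb R^d$. In the limit,
$$\mathbb E\exp\big(\langle\alpha,U^j\rangle+\langle\zeta,\Xi^j\rangle\big)$$
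is finite and independent of $j$. The rows of $\Xi^j$ sum to zero, so adding a constant to a row of $\zeta$ changes nothing. The conclusion therefore holds for all $\zeta$. The moment generating functions agree, and hence so do the laws.

Consequently, for each $j$, the tables $C^j$ and $C^0$ can be coupled so that $U_T^j-U_T^0\to0$ and $\Xi_T^j-\Xi_T^0\to0$ in probability.

*Step 2: padding removes the remaining difference.* Fix $\varepsilon>0$, and consider levels $k\le L$ with $t_k\ge\varepsilon T$. Let $c,c'$ be deterministic tables of total $T$. Suppose their row sums differ by $o(T)$ and their centered counts $c_{zr}-n_z(c)Q_z(r)$ differ by $o(\sqrt T)$. We claim that the total-variation distance between their padded laws tends to zero.

Rows are padded independently, so consider one row, with initial sums $n$ and $n'$. By (7), the final sums can be coupled to equal a common value $s$ with probability $1-o(1)$. Given $s$, the final rows have laws
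$$c_z+\mathrm{Mult}(s-n,Q_z)\qquad\text{and}\qquad c'_z+\mathrm{Mult}(s-n',Q_z).$$
They lie on the same lattice, and their means differ by $o(\sqrt T)$. Both sample sizes lie in $[\varepsilon T,3T]$, and their ratio tends to 1.

The classical local limit theorem says that, for fixed positive $q$ and $i\to\infty$, the mass function of the first $m-1$ coordinates of $\mathrm{Mult}(i,q)$ is within $o(1)$ in $\ell^1(\mathbb Z^{m-1})$ of the normal density with the same mean and covariance. The two normal densities here are within $o(1)$ of each other in that norm, uniformly in $s$. This proves the claim.

By Step 1 and bounded convergence, $\mathrm{TV}(\mu_{j,k},\mu_{0,k})\to0$ uniformly over these levels. Since $\delta_k\le\sum_j\mathrm{TV}(\mu_{j,k},\mu_{0,k})$, we obtain
$$\sum_{k=0}^L2^k\delta_k\le4\varepsilon T+o(T).$$
Apply Theorem 5.2 and let $\varepsilon\downarrow0$. ∎

## Appendix E: Proofs for the examples

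*Proof of Proposition 6.1.* Exchanging two probe blocks preserves both the law of the probe rewards and their counts. All policies therefore have the same table law. So $\delta_0=0$, and PAD stops with $N=T$.

Now let the probe be fair. In a conditionally exact design, each reward that policy $j$ sees in block $j$ is a fair bit given the earlier rounds of all policies. The $J$ commitments are therefore independent uniform strings. The same holds for Artificial Replay, where they are disjoint parts of one stack. They are all distinct with probability at least $1-J^22^{-\ell}$. On that event, Lemma A.1 gives $N\ge J(T-J\ell)$. ∎

*Proof of Proposition 6.2.* At level $k$, let the probe row have $n$ entries, of which $S$ are ones. The law of $(n,S)$ is the same for both policies. Given $(n,S)$, the commitment $B$ is Bernoulli$(S/n)$ for policy 0, by exchangeability, and Bernoulli$(1/2)$ for policy 1. Given $B$, the other two rows are independent of the probe row and have a law $\nu_B$ common to both policies. Therefore
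$$\delta_k=\mathrm{TV}(\nu_0,\nu_1)\;\mathbb E\big|S/n-\tfrac12\big|.$$

Put $\Delta=|p-\frac12|$ and $a_n=\mathbb E[\,|S/n-\frac12|\mid n]$. Jensen's inequality and the variance bound give $\Delta\le a_n\le\Delta+n^{-1/2}$. Couple $S$ monotonically with $S'\sim\mathrm{Bin}(n,\frac12)$. Then $\mathbb E|S'/n-\frac12|\le a_n+\Delta\le2a_n$, and the left side has order $n^{-1/2}$. Hence $a_n=\Theta(\Delta+n^{-1/2})$.

Since $n\ge2^{k-1}$, Theorem 5.2 bounds the expected overhead of PAD by $O(\sqrt T+T\Delta)$.

For the lower bound, choose $k$ with $T/32<t_k\le T/16$. The row of action 1 has at least $T-1$ entries with probability 1 under $\nu_1$. Under $\nu_0$, this probability is at most $\mathbb E\Gamma_k/(T-1)\le4t_k/(T-1)\le\frac12$. So $\mathrm{TV}(\nu_0,\nu_1)\ge\frac12$. As $n\le3T$, (3) gives $\mathrm{OPT}=\Omega(\sqrt T+T\Delta)$.

Under Artificial Replay or a conditionally exact design, the coin is independent of policy 0's first reward. The commitments differ with probability $\frac12$, and then $N\ge2T-1$ by Lemma A.1. ∎

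*Proof of Proposition 6.3.* Lemma A.1 forces $T+1$ queries, and common stacks attain this. The upper bound for PAD is (5).

For the lower bound, let $k\ge1$ satisfy $8t_k\le3T$, so that $k<L$. Before capping, the row of action 1 has sum $\Gamma_k$ under policy 0 and $\Gamma_k+1$ under policy 1. Comparing the probabilities that this sum is at most $i$ gives $\delta_k\ge\mathbb P(\Gamma_k=i)$ for every $i<3T$. Since $\mathbb E\Gamma_k\le4t_k$, some $i<8t_k$ has probability at least $1/(16t_k)$. Thus $2^k\delta_k\ge\frac18$ for $\log_2T-O(1)$ levels.

On $\{\tau>k\}$ with $k<L$, the overhead is at least $t_{k+1}=2^k$. Hence $N-T\ge\frac12\sum_{k<L}2^k\mathbf 1\{\tau>k\}$. Taking expectations completes the proof. ∎
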